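# Stationary Nash Equilibria of Linear Regulator Games: Stabilizability Suffices for Two Players but Not for Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the existence of stabilizing, stationary, linear feedback Nash equilibria in infinite-horizon games with positive linear dynamics, strictly positive linear running costs and elementwise linear input constraints. For two players, we prove that such an equilibrium exists if and only if the players can jointly stabilize the system. Existence is therefore independent of the costs and is decided by one linear program. The same criterion holds for any number of players unless some saturated closed loop has three or more marginally stable irreducible blocks. This covers all systems that remain strongly connected under every admissible gain, and almost all system matrices. The exception cannot be removed: we construct a stabilizable three-player game with no such equilibrium. Finally, for every fixed number of players greater than two, deciding existence is complete for the existential theory of the reals, and hence NP-hard.

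## I. Introduction

A basic fact of regulator theory is that a stabilizable system with a positive running cost has an optimal stabilizing feedback. When the inputs belong to different agents, the corresponding question is whether a system that they could stabilize together can also be stabilized in Nash equilibrium. In linear-quadratic games this leads to coupled Riccati equations, whose solvability is a delicate matter [2], [3].

For positive systems, the Linear Regulator (LR) problem [4], [5] replaces the Riccati equation by a vector equation. Gurpegui, Tomar and Tanaka [1] recently introduced its general-sum version. They showed that stationary equilibria correspond to stabilizing solutions of coupled algebraic equations, and they proposed an iteration for these equations. Their results leave open whether a solution exists.

LR games are related to stochastic games with additive transitions [6], [7]. Standard existence theorems for stationary equilibria with total costs assume discounting [8] or absorption under every strategy profile [9]. Here, that would amount to requiring every admissible closed loop to be stable. Without such an assumption, stationary equilibria of stochastic games can fail to exist [10], [11]. The closest question that we know of concerns two-person shortest path games with positive costs. Boros, Elbassioni, Gurvich and Vyalyi [12] prove that a terminating pure equilibrium exists if one player can force termination, and conjecture that it suffices for termination to be jointly possible. We meet the same obstacle: no player need be able to stabilize the system alone, and the players may block one another at infinite cost.

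Under the standing assumptions of [1], the contributions are as follows.

- **C1** A two-player LR game has a stationary feedback Nash equilibrium if and only if it is stabilizable (Theorem 4).
- **C2** The same holds for any number of players if the dynamics are not *resonant*, a condition that does not involve the costs (Theorem 4 and Corollary 5).
- **C3** There is a stabilizable game with three players and twelve states that has no stationary feedback Nash equilibrium for an open set of state costs (Theorem 7).
- **C4** Existence is decidable in polynomial time for two players, and is $\exists\mathbb R$-complete for every fixed number $N\ge3$ of players (Theorem 8).

As in [1], stationary equilibria are required to be linear and stabilizing. The main step is an a priori bound on equilibrium costs, obtained from a maximum principle for the ratios between the players' value vectors.

### A. Notation

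Inequalities and absolute values are taken entrywise. We write $\mathbf 1$ for the all-ones vector, $e_k$ for a unit vector, and $p(k)$ for the $k$-th entry of $p$. For index sets $S,T$, the symbols $p_S$ and $M_{ST}$ denote the corresponding subvector and submatrix. The signum is set-valued, with $\operatorname{sign}(0)=[-1,1]$.

## II. Preliminaries

A square matrix $M$ is *Metzler* if its off-diagonal entries are nonnegative. Its graph has an arc $k\to l$ when $l\ne k$ and $M_{lk}>0$. The strongly connected components of this graph are the *classes* of $M$. A class $C$ is *final* if no arc leaves it. It is *critical* if $M_{CC}$ has spectral abscissa zero.

We use the following standard consequences of Perron–Frobenius theory [13].

**Lemma 1.** *Let $M$ be Metzler.*

*(a) $M$ is Hurwitz if and only if $Mx<0$ for some $x>0$, and if and only if $M^\top p<0$ for some $p\ge0$. In that case $-M^{-1}\ge0$.*

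*(b) If $w^\top M=0$ for some $w>0$, then $M$ has a critical class. If $M$ is also irreducible, its left and right null spaces are each spanned by one positive vector.*

*(c) If $w^\top M=0$ for some $w>0$, and from every index in a set $T$ some path leaves $T$, then $M_{TT}$ is Hurwitz.*

Part (c) expresses the transience of $T$ for the Markov chain with generator $\operatorname{diag}(w)^{-1}M^\top\operatorname{diag}(w)$, stopped on leaving $T$.

## III. Problem Formulation

Consider $N$ players acting on the system

$$\dot x=Ax+\sum_{i=1}^N B_iu_i,\qquad |u_i|\le E_ix,\qquad x(0)=x_0\in\mathbb R^n_+, \tag{1}$$

where $E_i\ge0$. Player $i$ minimizes

$$J_i=\int_0^\infty\big(s_i^\top x+r_i^\top u_i\big)\,dt. \tag{2}$$

The following assumptions from [1] are in force throughout.

**Assumption 1.** $A-\sum_i|B_i|E_i$ is Metzler.

**Assumption 2.** $s_i-E_i^\top|r_i|>0$ for every $i$.

Let $B=[B_1\ \cdots\ B_N]$, and stack the $E_i$ and $r_i$ into $E$ and $r$. For a scalar input $j\in\{1,\dots,m\}$, let $b_j$ be its column of $B$, $f_j^\top$ its row of $E$, $\rho_j$ its entry of $r$, and $o(j)$ the player who owns it.

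A joint feedback $u=-Kx$, with blocks $u_i=-K_ix$, is *admissible* if $|K|\le E$. The closed-loop matrix $M=A-BK$ is then Metzler. An admissible $K$ is *stabilizing* if $M$ is Hurwitz. The game is *stabilizable* if such a $K$ exists.

**Definition 1** (Stationary feedback Nash equilibrium [1]). A stabilizing $K$ is an *equilibrium* if there is no $x_0\ge0$ for which some player $i$ can lower $J_i$ by changing $K_i$ while keeping the joint gain stabilizing.

For a stabilizing $K$ we have $J_i=p_i^\top x_0$, where the *value vectors* $p_i>0$ solve

$$M^\top p_i=-c_i,\qquad c_i:=s_i-K_i^\top r_i>0. \tag{3}$$

The *input gradients* are $g_j:=\rho_j+b_j^\top p_{o(j)}$. The next lemma is an entrywise form of the characterization in [1].

**Lemma 2.** *A stabilizing $K$ is an equilibrium if and only if*

$$g_jK_{jk}=|g_j|E_{jk}\quad\text{for all } j,k. \tag{4}$$

*In that case, no player gains by deviating to any measurable input that satisfies its constraint.*

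*Proof.* Let player $i$ use any input with finite cost. By Assumption 2, $x$ is integrable. Integrating $\frac{d}{dt}p_i^\top x$ and using (3) gives

$$J_i=p_i^\top x_0+\int_0^\infty\sum_{o(j)=i}g_j\,(u+Kx)_j\,dt.$$

Under (4) the integrand is nonnegative. If (4) fails at $(j,k)$, player $o(j)$ can move $K_{jk}$ slightly in the direction of $g_j$ and keep the gain stabilizing. This strictly lowers its cost from $x_0=e_k$. ∎

For $\theta\in\Theta:=[-1,1]^m$, the gain $K=\operatorname{diag}(\theta)E$ has the closed-loop matrix

$$M(\theta):=A-\sum_j\theta_jb_jf_j^\top.$$

We call $\theta$ a *stabilizing solution* if $M(\theta)$ is Hurwitz and $\theta_j\in\operatorname{sign}(g_j)$ for every $j$. Equations (3) are then the coupled algebraic equations of [1], and $K$ is an equilibrium by Lemma 2.

The stabilizability test of [5] takes the following form.

**Lemma 3.** *The game is stabilizable if and only if the linear program*

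$$Ax+Bu\le-\mathbf 1,\qquad -Ex\le u\le Ex,\qquad x\ge\mathbf 1 \tag{5}$$

*is feasible. In that case $M(\theta^\circ)$ is Hurwitz for some $\theta^\circ\in\Theta$.*

*Proof.* If $K$ is stabilizing, take $x$ from Lemma 1(a), scale it, and put $u=-Kx$. If (5) holds, then $u=-\operatorname{diag}(\theta^\circ)Ex$ for some $\theta^\circ\in\Theta$, and $M(\theta^\circ)x<0$. ∎

**Remark 1** (Rates). Our constructions have $r=0$ and are specified by their closed-loop columns. A *rate* $a\in[a_-,a_+]$, chosen by player $i$, contributes a term $ab$ to a column $Me_k$, where $b$ is a fixed vector. To realize it in (1), add $\frac12(a_++a_-)be_k^\top$ to $A$, and give player $i$ an input with column $b$ and constraint row $\frac12(a_+-a_-)e_k^\top$.

Admissible gains then correspond exactly to constant rates. Assumption 1 holds if $M$ is Metzler for all rates. Condition (4) becomes

$$b^\top p_i>0\ \Rightarrow\ a=a_-,\qquad\quad b^\top p_i<0\ \Rightarrow\ a=a_+. \tag{6}$$

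## IV. Main Results

### A. Existence

**Definition 2** (Resonance). The game is *resonant* if $M(\sigma)$ has at least three critical classes for some $\sigma\in\{-1,1\}^m$.

**Theorem 4.** *Suppose that Assumptions 1 and 2 hold, and that either $N=2$ or the game is not resonant. Then the following are equivalent.*

1. *The game has a stationary feedback Nash equilibrium.*
2. *The coupled algebraic equations have a stabilizing solution.*
3. *The game is stabilizable, that is, (5) is feasible.*

**Corollary 5.** *For any $N$, a stabilizable game satisfying Assumptions 1 and 2 has an equilibrium in each of the following cases.*

*(a) The matrix $A-|B|E$ has at most two classes. This includes the irreducible case.*

*(b) $\det M(\sigma)\ne0$ for all $\sigma\in\{-1,1\}^m$. For fixed $B$ and $E$, this excludes only a proper algebraic set of matrices $A$.*

*In particular, a stabilizable game has an equilibrium for all but finitely many discount rates $\alpha\ge0$, where discounting replaces $A$ by $A-\alpha I$.*

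*Proof.* The graph of $M(\sigma)$ contains that of $A-|B|E$, so it has no more classes. This gives (a). A critical class makes $M(\sigma)$ singular, which gives (b). Finally, the matrices $M(\sigma)$ have finitely many eigenvalues in total. ∎

The following example shows why Theorem 4 cannot be obtained by taking limits of arbitrary discounted equilibria.

**Example 1.** Let $Me_1=a_1(\frac12e_2-e_1)$ and $Me_2=a_2(\frac12e_1-e_2)$, where player $i$ chooses $a_i\in[0,1]$. Let $s_1=(1,3)^\top$ and $s_2=(3,1)^\top$. Neither player can stabilize the system alone. For every discount rate $\alpha>0$, the choice $a_1=a_2=0$ satisfies (6) strictly, with values $p_i=s_i/\alpha$ that diverge as $\alpha\to0$. The undiscounted game nevertheless has the equilibrium $a_1=a_2=1$.

We therefore keep the dynamics fixed and deform the costs. The next lemma shows that equilibria then cannot escape to infinity.

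**Lemma 6.** *Fix the dynamics and constraints, and suppose that $N=2$ or the game is not resonant. Consider a convergent sequence of costs whose terms and limit satisfy Assumption 2. If $\theta^\nu$ is a stabilizing solution for the $\nu$-th costs, then the value vectors $p_i^\nu$ are bounded.*

*Proof.* Suppose that the largest entry of the value vectors tends to infinity along a subsequence. We pass to further subsequences freely and omit the index $\nu$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\nu\to\infty$.

The entries of all $c_i$ lie in a fixed compact subset of $(0,\infty)$. Since $-M^{-1}\ge0$, every ratio $p_i(k)/p_{i'}(k)$ is bounded above and away from zero.

We may assume that $\theta\to\bar\theta$, and that each $\theta_j$ either is constantly $1$, is constantly $-1$, or always lies in $(-1,1)$. In the last case we call $j$ *free*, and then $g_j=0$. Write

$$\bar M=M(\bar\theta),\qquad \Delta_j=(\bar\theta_j-\theta_j)b_jf_j^\top,\qquad M=\bar M+\sum_j\Delta_j.$$

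Each $\Delta_j$ tends to zero, and vanishes unless $j$ is free. Each $\bar M+\Delta_j$ is Metzler.

*Step 1: The slowest diverging states.* We may assume that all $p_1(k)$ and all ratios $p_1(k)/p_1(l)$ converge in $[0,\infty]$. Let $L$ be the set of states at which $p_1$ stays bounded. Among the other states, choose one at which $p_1$ has the smallest order of growth, and denote this value by $R\to\infty$.

Split the states outside $L$ into $S$, where $p_1/R$ has a finite positive limit, and $H$, where $p_1/R\to\infty$. We may assume that $(p_i)_S/R\to w_i>0$ for every $i$.

Equation (3) at state $k$ reads

$$c_i(k)+\sum_{l\ne k}M_{lk}\,p_i(l)=-M_{kk}\,p_i(k).$$

Thus $M_{lk}=O(p_i(k)/p_i(l))$ for $l\ne k$. It follows that $\bar M$ has no arc from $L$ to $S\cup H$ and none from $S$ to $H$.

We claim that

$$(\Delta_j)_{HS}=0\ \text{ for all } j,\qquad\text{and hence}\qquad M_{HS}=0. \tag{7}$$

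Let $j$ be free, with $f_j(k)>0$ for some $k\in S$. Replace $\bar\theta_j$ by any other $t\in[-1,1]$. The resulting matrix is Metzler, and its $(l,k)$ entry for $l\in H$ is $(\bar\theta_j-t)b_j(l)f_j(k)$. So the nonzero entries of $(b_j)_H$ all have the same sign. If there were any, then $|g_j|/R\to\infty$, contrary to $g_j=0$. This proves (7).

Dividing (3) on $S$ by $R$ now gives $w_i^\top\bar M_{SS}=0$. Let $C$ be a final class of $\bar M_{SS}$. Then $(w_i)_C^\top\bar M_{CC}=0$. By Lemma 1(b), the vectors $(w_i)_C$ are proportional to one another, and $\bar M_{CC}$ has a positive right null vector. Also, $C$ is a class of $\bar M$, because a path that leaves $C$ enters $L$ and stays there.

*Step 2: Without resonance, $\bar M_{SS}$ has at most two final classes.* Choose $\sigma\in\{-1,1\}^m$ that agrees with $\bar\theta$ wherever $|\bar\theta_j|=1$.

Suppose that $|\bar\theta_j|<1$. Then $j$ is free, and $\bar\theta_j$ can be moved in both directions without losing the Metzler property. Hence $b_j(l)f_j(k)=0$ whenever $l\ne k$ and $\bar M_{lk}=0$. In particular, every arc of $M(\sigma)$ is an arc of $\bar M$.

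If such a $j$ has $(f_j)_C\neq0$ for a final class $C$, then $b_j$ is supported in $C\cup L$. Dividing $g_j=0$ by $R$ and using proportionality gives $(w_1)_C^\top(b_j)_C=0$. Consequently,

$$(w_1)_C^\top M(\sigma)_{CC}=0.$$

By Lemma 1(b), $M(\sigma)_{CC}$ has a critical class. It is also a class of $M(\sigma)$, since $M(\sigma)$ has no new arcs. Three final classes would therefore make the game resonant.

*Step 3: Comparison of the players.* We claim that, after relabeling the players, there is a state $k_1\in S$ such that the vectors

$$d_i:=p_1-\lambda_ip_i,\qquad \lambda_i:=p_1(k_1)/p_i(k_1),$$

are all bounded below on $S$. For any choice of $k_1$, the $\lambda_i$ are bounded, $d_i(k_1)=0$, and $d_i$ is bounded on $L$. By (3) and (7),

$$\sum_{l\in S}M_{lk}\,d_i(l)=O(1),\qquad k\in S. \tag{8}$$

If $N=2$, let $k_1$ minimize $p_1(k)/p_2(k)$ over $S$. Then $d_1=0$, and $d_2\ge0$ on $S$.

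Otherwise, Step 2 provides $k_1,k_2\in S$, possibly equal, such that every final class contains one of them. Label the players so that player 1 maximizes $p_i(k_2)/p_i(k_1)$. Then $d_i(k_2)\ge0$ for all $i$. Put $T=S\setminus\{k_1,k_2\}$. By Lemma 1(c), $\bar M_{TT}$ is Hurwitz, so $-M_{TT}^{-1}$ is eventually nonnegative and bounded. By (8), $-M_{TT}^\top(d_i)_T$ is bounded below, and hence so is $(d_i)_T$.

In both cases the choices can be fixed along a subsequence, which proves the claim.

Now suppose that $d_i(k)$ is bounded and that $k\to l$ is an arc of $\bar M_{SS}$. Every term in (8) is bounded below, and $M_{lk}$ has a positive limit. Hence $d_i(l)$ is bounded. Following a path from $k_1$, we find a final class $C$ of $\bar M_{SS}$ on which *all* the $d_i$ are bounded.

*Step 4: Contradiction.* Let $v$ be a positive right null vector of $\bar M_{CC}$, extended by zero outside $C$. Then $\bar Mv\ge0$.

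The vector $\Delta_jv$ tends to zero and vanishes on $H$. It is nonnegative on $S\setminus C$, because $\bar M+\Delta_j$ is Metzler and $C$ is final. Each $d_i$ is bounded on $C\cup L$ and bounded below on $S\setminus C$. Therefore

$$d_i^\top\Delta_jv\ge-o(1).$$

If $j$ is free and $i$ is its owner, then $p_i^\top b_j=-\rho_j$ is bounded, so $p_i^\top\Delta_jv\to0$. Since $p_1=d_i+\lambda_ip_i$, we obtain $p_1^\top\Delta_jv\ge-o(1)$ for every input $j$, regardless of its owner. Summing gives

$$-c_1^\top v=p_1^\top\bar Mv+\sum_jp_1^\top\Delta_jv\ge-o(1).$$

This is impossible, because $c_1^\top v$ is bounded below by a positive constant. ∎

*Proof of Theorem 4.* Lemma 2 gives (2)⇒(1), and (1)⇒(3) is immediate. Assume statement (3). The set

$$\Omega=\{\theta\in\Theta: M(\theta)\text{ is Hurwitz}\}$$

is relatively open in $\Theta$, and contains a point $\theta^\circ$ by Lemma 3.

For $\tau\in[0,1]$ and $\theta\in\Omega$, let $g^\tau(\theta)$ be the vector of input gradients for the costs

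$$s_i^\tau=(1-\tau)\mathbf 1+\tau s_i,\qquad r_i^\tau=\tau r_i.$$

These costs satisfy Assumption 2. For $\tau\in[-1,0]$, put

$$g^\tau(\theta)=(1+\tau)g^0(\theta)-\tau(\theta^\circ-\theta).$$

Let $\Phi_\tau(\theta)$ be the Euclidean projection of $\theta+g^\tau(\theta)$ onto $\Theta$. This map is continuous on $[-1,1]\times\Omega$, and $\Phi_{-1}\equiv\theta^\circ$. A point is fixed by $\Phi_\tau$ exactly when $\theta_j\in\operatorname{sign}(g^\tau_j(\theta))$ for all $j$.

We first bound the value vectors at all fixed points. For $\tau\ge0$, Lemma 6 gives a uniform bound. For $\tau<0$, consider the common value vector $p=-M(\theta)^{-\top}\mathbf 1$. At a fixed point, $g_j^\tau(\theta)(\theta_j^\circ-\theta_j)\le0$. This implies $(b_j^\top p)(\theta^\circ_j-\theta_j)\le0$, also for $\tau=-1$, where $\theta=\theta^\circ$. Hence

$$M(\theta^\circ)^\top p=-\mathbf 1-\sum_j(\theta_j^\circ-\theta_j)(b_j^\top p)f_j\ge-\mathbf 1,$$

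and so $p\le-M(\theta^\circ)^{-\top}\mathbf 1$.

Let $Z$ be the set of points fixed by some $\Phi_\tau$. By these bounds, every limit point $\theta$ of $Z$ satisfies $M(\theta)^\top p<0$ for some $p\ge0$. It lies in $\Omega$ by Lemma 1(a), and then in $Z$ by continuity. Thus $Z$ is a compact subset of $\Omega$.

We finish with the standard cutoff argument of continuation theory [14]. Choose a continuous function $\chi:\Theta\to[-1,1]$ that equals $1$ on $Z$ and $-1$ outside a compact neighborhood of $Z$ in $\Omega$. The map $\theta\mapsto\Phi_{\chi(\theta)}(\theta)$, extended by $\theta^\circ$ outside $\Omega$, is a continuous self-map of $\Theta$. By Brouwer's theorem it has a fixed point. That point lies in $\Omega$, because $\theta^\circ\in\Omega$, and therefore in $Z$. It is then fixed by $\Phi_1$, so it is a stabilizing solution. ∎

**Remark 2.** The solution may have $|\theta_j|<1$ at inputs with zero gradient. Such gains correspond to randomized actions in a stochastic game. In particular, Theorem 4 does not settle the conjecture of [12], which concerns pure strategies.

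### B. Nonexistence for Three Players

We now construct a stabilizable game without an equilibrium. As in the three-player example of Flesch, Thuijsman and Vrieze [10], any decisive action invites a response that undermines it. Here these responses are arranged to force each of two states to cost more than the other.

For each of the six orderings $(i,j,h)$ of the three players, introduce a *stock* $k_{ij}$, hosted by player $i$, and a *depot* $\ell_{ij}$. Let $U_i=e_{k_{ij}}+e_{k_{ih}}$. For a given ordering, abbreviate

$$k=k_{ij},\qquad k'=k_{ih},\qquad \ell=\ell_{ij}.$$

Given $\gamma>0$, the game $\Gamma_\gamma$ has $r=0$ and the closed-loop columns

$$\begin{aligned}
Me_k&=a\,(e_\ell-e_k)+q\,(\gamma U_i+12\gamma U_j-e_k),\\
Me_\ell&=-e_\ell+(1-z)\big(\tfrac12e_k+23\gamma U_h\big)+z\,(2e_{k'}+13\gamma U_j).
\end{aligned} \tag{9}$$

Each ordering has its own three rates:

- the host $i$ ships the stock to the depot at rate $a\in[0,\gamma]$;
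- player $j$ treats the stock at rate $q\in[0,1]$;
- player $h$ selects the mixture $z\in[0,1]$ of two processes at the depot.

The matrix $M$ is Metzler for all rates.

**Theorem 7.** *For all sufficiently small $\gamma>0$, the game $\Gamma_\gamma$ is stabilizable and has the following properties.*

*(a) It has no stationary feedback Nash equilibrium if each $s_i$ is at least $1$ on the two stocks hosted by $i$ and lies in $(0,\gamma^3]$ on the other ten states.*

*(b) It has one if all entries of $s_1,s_2,s_3$ lie in $[3,5]$.*

*Proof.* All constants in $O(\cdot)$ are absolute.

Set $a=0$, $q=1$ and $z=0$ for every ordering. The column sums of $M$ are $26\gamma-1$ and $46\gamma-\frac12$, so $M$ is Hurwitz for small $\gamma$. In case (b), every player $\kappa$ then has

$$p_\kappa(k)=s_\kappa(k)+O(\gamma),\qquad p_\kappa(\ell)=s_\kappa(\ell)+\tfrac12s_\kappa(k)+O(\gamma).$$

Up to $O(\gamma)$, the gradient of $a$ is at least $\frac12$, that of $q$ is at most $-3$, and that of $z$ is at least $\frac72$. Thus (6) holds, which proves (b).

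For (a), suppose that an equilibrium exists. Put $P_\kappa=p_\kappa^\top U_\kappa$ and, for each ordering, $\mu=a+q$. Equation (3) at $k$ gives $\mu\,p_i(k)\ge1$. Since $\mu\le2$,

$$\mu P_i\ge1,\qquad P_i\ge1. \tag{10}$$

Normalize each player's values and costs by $y_\kappa=p_\kappa/(\gamma P_\kappa)$ and $\hat s_\kappa=s_\kappa/(\gamma P_\kappa)$. Then $\gamma y_\kappa^\top U_\kappa=1$. Away from the stocks hosted by $\kappa$, we have $0<\hat s_\kappa\le\gamma^2/P_\kappa\le\gamma^2$. Define

$$\begin{aligned}
D_\kappa&=\gamma y_\kappa^\top(U_i+12U_j),\\
X_\kappa&=\tfrac12y_\kappa(k)+23\gamma y_\kappa^\top U_h,\\
Y_\kappa&=2y_\kappa(k')+13\gamma y_\kappa^\top U_j.
\end{aligned}$$

Equation (3) becomes

$$\mu\,y_\kappa(k)=\hat s_\kappa(k)+a\,y_\kappa(\ell)+qD_\kappa, \tag{11}$$

$$y_\kappa(\ell)=\hat s_\kappa(\ell)+(1-z)X_\kappa+zY_\kappa. \tag{12}$$

The gradients of $a$, $q$ and $z$ are positive multiples of $y_i(\ell)-y_i(k)$, $D_j-y_j(k)$ and $Y_h-X_h$, respectively.

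*Step 1: If $z=1$, then $q=1$.* Suppose that $z=1$ and $q<1$. By (6),

$$y_j(k)\le D_j=12+\gamma y_j(k)+\gamma y_j(k').$$

For $\gamma\le1/13$ this gives $y_j(k)\le13+2y_j(k')=Y_j\le y_j(\ell)$. Thus $y_j(k)$ is at most both $D_j$ and $y_j(\ell)$. This contradicts (11), since $\hat s_j(k)>0$.

*Step 2: Upper bounds.* Let $W$ be the largest value of any $y_\kappa$ at a stock not hosted by $\kappa$, and put $\varepsilon=\gamma(1+W)$. For $\kappa\ne\kappa'$ we have $\gamma y_\kappa^\top U_{\kappa'}\le2\varepsilon$. Hence $D_j=12+O(\varepsilon)$ and $D_h=O(\varepsilon)$. Moreover, $y_j(\ell)$ and $y_h(\ell)$ are $O(1+W)$.

If $q=1$, then (11) and $a\le\gamma$ give $y_j(k)\le12+O(\varepsilon)$ and $y_h(k)=O(\varepsilon)$. If $q<1$, then $y_j(k)\le D_j$. So $y_j(k)\le12+O(\varepsilon)$ in both cases. Applied to the ordering $(i,h,j)$, this gives $y_h(k')\le12+O(\varepsilon)$.

If $z<1$, then

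$$\tfrac12y_h(k)+23=X_h\le Y_h\le24+O(\varepsilon),$$

so $y_h(k)\le2+O(\varepsilon)$. If $z=1$, then $q=1$ by Step 1, and the same bound holds.

These estimates cover every value in the definition of $W$. Thus $W\le12+O(\gamma(1+W))$, and $W\le13$ for small $\gamma$. We conclude that $\varepsilon=O(\gamma)$ and that, for every ordering,

$$y_j(k)\le12+O(\gamma),\qquad y_h(k)\le2+O(\gamma),\qquad y_j(k')\le2+O(\gamma). \tag{13}$$

*Step 3: Lower bounds.* Suppose that $q=0$. Then $z<1$ by Step 1, so $X_h\le Y_h$. Equations (11) and (12) give $y_h(k)>y_h(\ell)>X_h\ge23$, contrary to (13). Therefore $q>0$ for every ordering, and (6) yields

$$y_j(k)\ge D_j\ge12,\qquad Y_h\ge2y_h(k')\ge24. \tag{14}$$

*Step 4: The player with the smallest value.* Let $i$ minimize $P_i$, and consider either ordering $(i,j,h)$. By (10),

$$\hat s_j(k),\ \hat s_h(k)\le\gamma^2/P_i\le\gamma^2\mu. \tag{15}$$

We claim that $a>3\gamma^2\mu$. Suppose not. Then (11) and (15) give $y_h(k)=O(\gamma)$. Hence $X_h=23+O(\gamma)<Y_h$, and so $z=0$. For the host,

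$$y_i(k)\ge(q/\mu)D_i\ge1-3\gamma^2,\qquad y_i(\ell)=\tfrac12y_i(k)+O(\gamma)<y_i(k).$$

Thus $a=\gamma>6\gamma^2\ge3\gamma^2\mu$, a contradiction. This proves the claim.

By (11) and (14), $a\,(y_j(k)-y_j(\ell))\le\hat s_j(k)$. The claim and (15) therefore give $y_j(\ell)\ge12-\frac13$. On the other hand, (12) and (13) give

$$y_j(\ell)\le6(1-z)+17z+O(\gamma).$$

So $z\ge\frac{17}{33}-O(\gamma)>\frac12$. Since $a>0$, condition (6) now implies

$$y_i(k)\ge y_i(\ell)>2z\,y_i(k')>y_i(k').$$

The same argument for the ordering $(i,h,j)$ gives $y_i(k')>y_i(k)$. This contradiction proves (a). ∎

**Remark 3.** The game $\Gamma_\gamma$ is resonant: setting all $a=q=0$ makes each of the six stocks a critical class.

Although resonance is exceptional, it affects nearby games. Fix costs as in (a) and replace $A$ by $A-\alpha I$. By Corollary 5(b), equilibria exist for all small $\alpha\ne0$. Their value vectors must diverge in norm as $\alpha\to0$, since a bounded subsequence would yield an equilibrium of $\Gamma_\gamma$ by Lemmas 1(a) and 2. The values under the cooperative choice $a=0$, $q=1$, $z=0$ remain bounded.

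### C. Complexity of Deciding Existence

The class $\exists\mathbb R$ consists of the problems reducible in polynomial time to deciding whether a Boolean combination of polynomial equations and inequalities with integer coefficients has a real solution. It contains NP.

The following problem, ETR-INV, is $\exists\mathbb R$-complete [15, Thm. 7]: given equations of the forms

$$\xi=1,\qquad \xi+\xi'=\xi'',\qquad \xi\xi'=1,$$

decide whether they have a solution with every variable in $[\frac12,2]$.

**Theorem 8.** *Consider games with rational data satisfying Assumptions 1 and 2. For $N=2$, existence of a stationary feedback Nash equilibrium is decidable in polynomial time. For every fixed $N\ge3$ it is $\exists\mathbb R$-complete, even for stabilizable games with $r=0$.*

The reduction attaches a game without equilibria to a game that checks a system of equations. This device was used for stochastic games by Hansen and Sølvsten [16].

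*Proof.* For $N=2$, solve (5). For any $N$, existence is equivalent to the solvability of (3) and (4) with $|K|\le E$ and $p_i\ge0$, because (3) then certifies stability. So the problem lies in $\exists\mathbb R$.

For hardness it suffices to treat $N=3$, since further players can be given inputs with no effect. Fix a rational $\gamma\in(0,1)$ for which Theorem 7 holds, and put $\Lambda=54/\gamma^3$.

Given an instance of ETR-INV, we build an acyclic system of auxiliary states. Each has diagonal entry $-1$ in $M$ and, unless stated otherwise, running cost $1$ for every player. We call the rest of its column its *output*. The value of an auxiliary state to player $\kappa$ is its running cost plus the inner product of its output with $p_\kappa$.

*Sinks.* The states $\omega_0,\omega_1,\omega_2,\omega_3$ have zero output. Player $\kappa$ has running cost $1+\Lambda$ at $\omega_\kappa$.

*Variables.* For each variable $\xi$, player 1 chooses a rate $\xi\in[\frac12,2]$ at a state $v_\xi$ with output

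$$\xi(e_{\omega_2}+e_{\omega_3})+(4-2\xi)e_{\omega_0}.$$

The three players' values at $v_\xi$ are $(5,\ 5+\Lambda\xi,\ 5+\Lambda\xi)$.

*Products.* For each equation $\xi\xi'=1$, player 1 chooses a new rate $\eta\in[\frac12,2]$ at a state $w$ with output

$$\eta(e_{v_{\xi'}}+e_{\omega_3})+(12-6\eta)e_{\omega_0}.$$

The values at $w$ are $(13,\ 13+\Lambda\eta\xi',\ 13+\Lambda\eta\xi'+\Lambda\eta)$. The two equations

$$p_2(w)=13+\Lambda,\qquad p_3(w)=8+\Lambda+p_3(v_\xi)$$

hold exactly when $\eta=\xi$ and $\xi\xi'=1$.

All rates introduced so far have zero gradient, so (6) does not restrict them. The linear equations of the instance are affine equations in the values $p_2(v_\xi)$. Constants can be expressed through $p_\kappa(\omega_0)=1$. We thus obtain $Q\ge1$ inequalities, each of the form $\varphi^\top p_\kappa\le0$ with $\kappa\in\{2,3\}$, which some choice of rates satisfies if and only if the instance is solvable.

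*Gates.* A gate has an owner $\kappa$, a target player $\kappa'\ne\kappa$, and a test $\varphi^\top p_\kappa\le0$, where $\varphi$ is supported on earlier states. It is a state at which the owner chooses $\zeta\in[0,1]$, with output

$$\delta(|\varphi|+\zeta\varphi)+(1-\zeta)e_{\omega_0}+\zeta e_{\omega_{\kappa'}},\qquad \delta=\frac1{2Q(13+6\Lambda)(1+\|\varphi\|_1)}.$$

The gradient of $\zeta$ is $\delta\varphi^\top p_\kappa$. Thus a failed test forces $\zeta=0$, and a passed test permits $\zeta=1$.

By induction, all auxiliary values are at most $13+6\Lambda$. Up to an error in $[0,1/Q]$, the value of a gate is therefore $2+\Lambda\zeta$ for its target and $2$ for the other players.

Introduce the following gates:

- $G_1,\dots,G_Q$ test the $Q$ inequalities and have target 1;
- $F_2$ and $F_3$ have owner 1 and targets 2 and 3, and both test $\sum_{t=1}^Qp_1(G_t)\ge(2+\Lambda)Q$;
- $F_1$ has owner 2 and target 1, and tests $p_2(F_2)\ge2+\Lambda$.

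If all $Q$ inequalities hold, then $\zeta=1$ at every gate satisfies (6). If one fails, then $\zeta=0$ at its gate. Since $\Lambda>1$, this forces $\zeta=0$ at $F_2$ and $F_3$, and then at $F_1$.

*Coupling.* Add a copy of $\Gamma_\gamma$ in which each player has running cost $1$ on its own stocks and $\gamma^3/2$ on the other ten states. To each of its twelve columns, add $\frac3\Lambda(e_{F_1}+e_{F_2}+e_{F_3})$. The resulting game is constructed in polynomial time and satisfies Assumptions 1 and 2. It is stabilizable, because its closed-loop matrix is block triangular and the auxiliary block is always Hurwitz.

On the twelve states, (3) and (6) are the equilibrium conditions of $\Gamma_\gamma$ with increased running costs. The increase for player $\kappa$ is three times the rate at $F_\kappa$, plus a term between $0$ and $27/\Lambda=\gamma^3/2$.

If the instance is solvable, choose the auxiliary rates from a solution and set every gate rate to $1$. All the increased costs lie in $[3,5]$, so Theorem 7(b) completes an equilibrium. If it is not solvable, the rates at $F_1,F_2,F_3$ vanish in any equilibrium. The increased costs then satisfy the hypothesis of Theorem 7(a), so no equilibrium exists. ∎

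## V. Example: The Large-Scale Pollution Game

The pollution game of [1] has three players, 30 states and 60 scalar inputs. Its matrix $A$ has diagonal entries $-1$ and off-diagonal entries $0.03$. The entries of $B$ are drawn uniformly from $[0.1,1]$, and we take every entry of $E$ to be the stated value $0.0004$.

Since $A\mathbf 1=-0.13\cdot\mathbf 1$, the game is stabilizable. It is typically not stable under all admissible gains. Indeed, maximum emission gives $(A+BE)\mathbf 1>0$ whenever all row sums of $B$ exceed $11$, and their mean is $33$. Existence theorems that require stability under every profile then do not apply.

However, every off-diagonal entry of $A-|B|E$ is at least $0.03-60\cdot0.0004>0$. By Corollary 5(a), a stationary feedback Nash equilibrium exists for every draw of $B$ and all costs satisfying Assumption 2.

## VI. Conclusions

Under the standing positivity assumptions, joint stabilizability is necessary and sufficient for a stationary feedback Nash equilibrium in two-player LR games, and in nonresonant games with any number of players. With three players and resonance, existence can depend on the costs. Unless $\mathrm P=\exists\mathbb R$, no polynomial-time test decides it in general.

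Three questions remain open. The existence proof uses a fixed-point theorem and does not give an efficient method for computing an equilibrium. The counterexample has six critical classes at zero activity, and we have not determined the smallest number for which existence can fail. Finally, we do not know whether every stabilizable game has a finite-cost equilibrium when time-varying gains are allowed.
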